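\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\disk}{\operatorname{disk}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Randomized Polynomial-Time Approximation Scheme for Cooperative Caching\\ in the Euclidean Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Approximation Scheme for Cooperative Caching in the Plane}
\institute{}
\maketitle

\begin{abstract}
Cooperating edge servers can place equal-size video tiles optimally when every pair of servers has the same delay. When delay grows with distance, the task becomes the NP-hard data placement problem. The best published polynomial-time ratio known to us is $1+2e\approx 6.44$, even for servers on a line.

We give a randomized polynomial-time approximation scheme for servers and users in the Euclidean plane, where the delay of a request is the distance to the nearest replica, capped by the delay of the cloud. For every fixed $\varepsilon>0$, it respects all cache capacities exactly and, with probability at least $2/3$, comes within a factor $1+\varepsilon$ of the minimum total delay. Tiles have equal size and no storage cost. The numbers of servers and tiles, the capacities, the demands and the spread of the points are unrestricted. We also prove that adding a fixed delay to every remote access rules out an approximation scheme, already on a line, unless $\mathrm{P}=\mathrm{NP}$.
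\end{abstract}

\section{Introduction}
Tiled virtual reality video turns edge caching into a very large placement problem. A video library yields a huge number of equal-size tile files, and a mobile edge computing (MEC) server holds only a small part of them. Servers that share their storage must therefore decide jointly where each tile is replicated.

Xia et al.~\cite{xia} solve this problem exactly by a reduction to $k$ shortest paths. Their reduction needs the delay between two servers to be the same for all pairs, which is reasonable inside a small collaboration domain. Once the servers of a large region cooperate, a nearby replica is worth more than a distant one, and the reduction no longer applies.

With distance-dependent delays, the task is the \emph{data placement problem} of Baev and Rajaraman~\cite{br}. It has no approximation scheme in general metrics unless $\mathrm{P}=\mathrm{NP}$. Base stations, however, stand in the plane, where the corresponding problem for a single object, $k$-median, has had an approximation scheme since 1998~\cite{arr}. That scheme records how the object is served across the boundary of each square of a quadtree. Doing so for every tile takes time exponential in the number of tiles. Nor can the tiles be treated one at a time, since they compete for the same slots.

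We overcome this in two steps. First, we split the placement of each tile into small decisions that interact only through the \emph{number} of slots they use in each square. A dynamic program can then forget which tile uses which slot. Second, we show that the slots borrowed across the dividing lines of a square can be described with logarithmically many bits in total. This makes the running time polynomial.

This paper makes three contributions.
\begin{itemize}
\item[-] We give a randomized polynomial-time approximation scheme for equal-size tiles with Euclidean delays in the plane, using no extra storage (Theorem~\ref{thm:main}). To our knowledge none was known, even on a line.
\item[-] We give a reformulation in which all decisions are coupled only by nested counting constraints, and which loses a factor of only $1+O(\varepsilon)$ (Theorems~\ref{thm:sound} and~\ref{thm:complete}).
\item[-] We show that the delay model matters. A uniform remote delay admits an exact algorithm, and a Euclidean delay admits a scheme, but their sum is APX-hard on a line (Theorem~\ref{thm:hard}).
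\end{itemize}

Sect.~\ref{sec:related} discusses earlier work, and Sect.~\ref{sec:system} states the model and the results. Sect.~\ref{sec:strategy} develops the reformulation. Sect.~\ref{sec:analysis} proves the running time, the approximation ratio and the hardness result. Sect.~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}
Exact algorithms are known for special networks. Leff et al.~\cite{lwy} and Xia et al.~\cite{xia} treat uniform remote delays, and Korupolu et al.~\cite{kpr} treat ultrametrics, all through network flows. Angel et al.~\cite{angel} handle arbitrary delays on a constant number of servers by a dynamic program over the objects, which we reuse as a subroutine. Pint\'er and Stangl~\cite{ps} show that a hit-rate version is fixed-parameter tractable in the number of caches. However, these methods do not give polynomial time for many servers in the plane.

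For general metrics, Baev and Rajaraman~\cite{br} prove MAXSNP-hardness and obtain ratio $20.5$. The ratio was lowered to $10$ by Baev et al.~\cite{brs}, to $8$ by Swamy~\cite{swamy}, to $7.081+\varepsilon$ by Krishnaswamy et al.~\cite{kls}, and to $1+2e$ by Etesami~\cite{etesami}. Most of these results also allow storage costs, which we do not. Etesami builds a separate multiscale structure for each object from a shifted geometric sequence of radii, as we do, and couples the structures by one min-cost flow.

In the plane, $k$-median is NP-hard~\cite{papa} and has approximation schemes~\cite{arr,kr,cfs}. It is the case of our problem with no cloud, $M$ unit caches, one real tile and $M-k$ dummy tiles of negligible demand. These schemes build on the randomly shifted dissection and the portals of Arora~\cite{arora}, and so does ours. Recording the amounts that cross the portals is a known obstacle for capacitated problems~\cite{ca,sitters}.

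Some further ingredients are borrowed. The random choice of scales is the shifting technique~\cite{hm}. Our delegates are inspired by random-order facility location~\cite{meyerson} and by greedy selection using the weights of balls~\cite{mp}. We remove the dependence on the spread by conditioning on close points not being separated by large squares, as in geometric transportation~\cite{fl}.

\section{System Architecture}\label{sec:system}
\subsection{Network Model}
The network is a set $X\subset\mathbb{Q}^2$ of $M$ \emph{sites} with Euclidean distance $d$. Site $x$ has $P_x\ge0$ \emph{slots}, each holding one tile. A site without slots models a group of users. There are $N$ tiles, and tile $i$ has rational demand $w_i(x)\ge0$ at $x$. The cloud stores every tile and answers with rational delay $T>0$.

A \emph{placement} $S=(S_1,\dots,S_N)$ consists of sets $S_i\subseteq X$ such that each site $x$ lies in at most $P_x$ of them. Its total delay is
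\begin{equation}\label{eq:cost}
\cost(S)=\sum_{i=1}^N\sum_{x\in X}w_i(x)\min\{d(x,S_i),T\},
\end{equation}
where $d(x,\emptyset)=\infty$. Let $\OPT$ be the minimum. Delays that do not depend on the placement, such as the radio hop, are omitted.

The version without a cloud, in which every requested tile must be cached, is included whenever it is feasible. It suffices to take $T$ larger than twice the diameter of $X$ times the ratio of the total demand to the smallest positive demand.

\subsection{Main Results}
\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is a randomized algorithm that, given an instance of \eqref{eq:cost} in the plane of encoding length $|I|$, runs in time
\[
(M+N)^{2^{O(\varepsilon^{-3})}}\cdot|I|^{O(1)}
\]
and returns a placement $S$. With probability at least $2/3$, $\cost(S)\le(1+\varepsilon)\OPT$.
\end{theorem}

\begin{theorem}\label{thm:hard}
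Suppose the delay between distinct sites $x,y$ is $1+d(x,y)$ instead of $d(x,y)$. For some constant $c>1$, approximating $\OPT$ within a factor $c$ is then NP-hard, even if all sites lie on a line.
\end{theorem}

\section{Cache Strategy}\label{sec:strategy}
We prove the ratio $1+O(\varepsilon)$ for $\varepsilon\le1/20$ with $1/\varepsilon$ an integer, which suffices. All constants hidden in $O(\cdot)$ are absolute. Table~\ref{tab:notation} fixes the parameters. We scale the coordinates and $T$ by a common factor so that the coordinates are integers, distinct sites are at distance at least $B^2$, and $T\ge B^2$.

\begin{table}[ht]
\centering
\caption{Parameters}\label{tab:notation}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Definition}\\ \hline
$n$ & $M+N+2$\\ \hline
$\kappa,\ \beta,\ B$ & $\kappa=10^5/\varepsilon$,\quad $\beta=\kappa^2/\varepsilon$,\quad $B=2^\beta$\\ \hline
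$\theta$ & uniformly random in $\{0,\dots,\beta-1\}$\\ \hline
$r_b$ & $2^\theta B^b$, the length scale of level $b\ge0$\\ \hline
$L$ & least level with $r_L\ge4T$\\ \hline
$\Lambda$ & least level with $\Lambda\ge L+2$ and $r_\Lambda\ge20M^2\operatorname{diam}(X)$\\ \hline
$H$ & least integer with $B^H\ge B^3\log_2n$\\ \hline
\end{tabular}
\end{table}

\subsection{Demand Analysis}\label{sec:demand}
We first summarize the demand for each tile at every scale. The construction is carried out independently for each tile, so we drop the index $i$. A \emph{client} is a site of positive demand, and $w(U)$ is the total demand in a region $U$. Put
\[
\mu_b(x)=w(\disk(x,4r_b)),
\]
where disks are closed.

\textbf{Cells.} The \emph{cells} of level $b$ are the half-open squares of the grid of side $r_b$ anchored at the origin. For a cell $G$, let $\widehat G$ be the block of $17\times17$ cells centered at $G$, and let $G^*$ be a cell of largest demand in $\widehat G$. Any point of $G$ is within $13r_b$ of any point of $\widehat G$. We have $w(\widehat G)\le289\,w(G^*)$, each cell lies in $289$ blocks, and $289^2/\kappa\le\varepsilon$. Hence every cell $G'$ satisfies
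\begin{equation}\label{eq:block}
\sum_{G:\,G^*=G'}\frac{w(\widehat G)}{\kappa}\le\varepsilon\,w(G').
\end{equation}

\textbf{Ranks.} Each cell of level at most $L$ with positive demand elects a \emph{leader}. At level $0$ it is the only client of the cell. A higher cell picks one of its subcells of the next lower level, with probability proportional to demand, and adopts that leader. Thus $x\in G$ leads $G$ with probability $w(x)/w(G)$. The \emph{rank} $\rho(x)$ is the largest demand of a cell led by $x$. If $\rho(x)\ge u>0$, then $x$ leads the lowest cell that contains it and has demand at least $u$. Therefore
\begin{equation}\label{eq:rank}
\Pr[\rho(x)\ge u]\le w(x)/u .
\end{equation}

\textbf{Delegates.} Let $V_0$ be the set of clients. For $1\le b<L$, scan the sites $x\in V_{b-1}$ with $\rho(x)\ge\mu_b(x)/\kappa$ by decreasing rank. Put $x$ into $V_b$ unless a site already in $V_b$ is within distance $r_b$. For $b\ge L$, let $V_b=\emptyset$. The members of $V_b$ are the \emph{delegates} of level $b$, and they are more than $r_b$ apart.

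A client within $4r_b$ of $V_b$ is \emph{represented} at level $b$ by one nearest delegate. Let $W_b(y)$ be the total demand represented by $y$. Clearly $W_b(y)\le\mu_b(y)$.

\begin{lemma}\label{lem:delegates}
Fix $\theta$.
\begin{enumerate}
\item[(a)] For every client $x$ and level $b$, $\E\big[\mu_b(x)\mathbf 1_{x\in V_b}\big]\le\kappa\,w(x)$.
\item[(b)] If a cell $G$ of level $b<L$ has $w(G)>w(\widehat G)/\kappa$, then all its clients are represented at level $b$, for every outcome of the elections.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:rank} for $b\ge1$, and from $\mu_0(x)=w(x)$ for $b=0$.

For (b), let $x_0$ be the leader of $G$, so that $\rho(x_0)\ge w(G)$. For $a=1,\dots,b$ we find $x_a\in V_a$ with $\rho(x_a)\ge w(G)$ and $d(x_a,x_{a-1})\le r_a$. By induction $d(x_{a-1},x_0)\le2r_b$. So $\disk(x_{a-1},4r_a)\subseteq\widehat G$, and $x_{a-1}$ is scanned at level $a$. Either it is accepted, or an accepted site of no smaller rank is within $r_a$. This gives $x_a$. Finally, $x_b$ is within $4r_b$ of every point of $G$. \qed
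\end{proof}

\subsection{Abstraction Method}\label{sec:plans}
\textbf{Squares.} Choose $(s_1,s_2)$ uniformly from $\{0,\dots,r_\Lambda-1\}^2$, independently of the elections. The \emph{squares} of level $k\le\Lambda$ are the half-open squares of the grid of side $r_k$ anchored at $(s_1,s_2)$. They form a forest under inclusion. Let $Q_k(x)$ be the square of level $k$ containing $x$.

A given vertical or horizontal integer line belongs to the grid of level $k$ with probability $1/r_k$. At most $2d(x,y)$ such lines separate two sites $x,y$. Hence
\begin{equation}\label{eq:cut}
\Pr[Q_k(x)\ne Q_k(y)]\le2d(x,y)/r_k .
\end{equation}

We replace placements by \emph{plans}. A plan puts \emph{claims} and \emph{refunds} on squares. A claim asks for one slot somewhere in its square, and a refund gives one back. Each client starts with a claim of its own. At each level, a delegate may give up its claim at a price, and if it survives to the next level it must take a new one. A plan has the following three parts.

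\textbf{Base Claims.} For each tile and each $x\in V_0$ there is a claim on $Q_0(x)$.

\textbf{Local Decisions.} For each tile, each $b<L$ and each square $Z$ of level $b+3$, the plan chooses the following.
\begin{enumerate}
\item A set $R\subseteq V_b\cap Z$ of delegates \emph{released} at level $b$. Each $x\in R$ puts a refund on $Q_b(x)$.
\item A set $F$ of at most $2B^6$ \emph{fresh} sites in $Z$. Each $o\in F$ puts a claim on $Q_b(o)$.
\item A \emph{successor} for each $x\in R\cap V_{b+1}$. It is either the claim of some $o\in F$ with $d(x,o)\le r_{b+1}/4$, or a new claim on $Q_{b+1}(x)$. In the second case $x$ is \emph{lifted}.
\item At most one \emph{target} for each $x\in R$. A target is a site of $F\cup((V_b\cap Z)\setminus R)$ within $r_{b+1}$ of $x$, or a cell of level $b$ contained in $Z$. The delegates targeting a cell $G$ must have total weight $W_b$ at most $\varepsilon\,w(G)$.
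\end{enumerate}
If $x\in R$ has no target, put $\lambda(x)=30r_{b+1}$. Otherwise $\lambda(x)$ is the distance to the target, rounded up to a multiple of $r_b$, plus $30r_b$. The \emph{price} of the decision is
\begin{equation}\label{eq:price}
\sum_{x\in R}\Big(30\,r_b\,\mu_b(x)+W_b(x)\min\{T,\lambda(x)\}\Big).
\end{equation}
We call the first term the \emph{fee} of $x$, and the second its \emph{distance term}. No consistency between different local decisions is required.

\textbf{Tunnels.} Consider an ordered pair $g=(Q,Q')$ of distinct squares of level $k$ whose closures meet, which both contain sites, and which have a common ancestor. Their lowest common ancestor, say of level $\ell$, is the \emph{owner} of $g$, and $\ell-k$ is the \emph{depth} of $g$. We call $g$ a \emph{gate} of level $k$ if its depth lies in $[3,H]$. The plan chooses a number $y(g)\ge0$ of \emph{tunnels} through each gate. Each tunnel puts a refund on the parent of $Q$ and a claim on $Q'$. Tunnels are free.

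The price of a plan is the sum of the prices of its local decisions. A claim or refund is \emph{in} $Q$ if it is on $Q$ or on a descendant of $Q$. The plan is \emph{feasible} if every square $Q$ satisfies
\begin{equation}\label{eq:feasible}
\#\{\text{claims in }Q\}-\#\{\text{refunds in }Q\}\le\sum_{x\in X\cap Q}P_x .
\end{equation}

\begin{theorem}\label{thm:sound}
For every outcome of the random choices, a feasible plan of price $p$ can be turned, in time polynomial in $|I|$ and its number of claims, into a placement $S$ with $\cost(S)\le p/(1-9\varepsilon)$.
\end{theorem}
\begin{proof}
\emph{Backing the refunds.} Each $x\in V_b$ \emph{holds} a claim $c_b(x)$. The claim $c_0(x)$ is its base claim. For $x\in V_{b+1}$, the claim $c_{b+1}(x)$ is its successor if $x$ is released at level $b$, and is $c_b(x)$ otherwise. By induction, $c_b(x)$ is on $Q_b(x)$, or on a square of level below $b$ that contains a point within $r_b/4$ of $x$. Two delegates never share a successor, because members of $V_{b+1}$ are more than $r_{b+1}$ apart.

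We say that the refund of a delegate $x$ released at level $b$ is \emph{backed} by $c_b(x)$, and that the refund of a tunnel is backed by the claim of that tunnel. Distinct refunds are backed by distinct claims. A refund on a square $Q$ of level $k$ is backed by a claim on $Q$ itself, or by a claim on a square of lower level at distance at most $r_k/4$ from $Q$. A claim that backs no refund is \emph{live}. Every live claim belongs to a tile.

\emph{Assigning slots.} Process the squares bottom-up. By \eqref{eq:feasible}, we can match every claim to its own slot or refund in its square. Starting from a live claim, move alternately to the matched refund and to the claim backing it, until a slot is reached. Both maps are injective and a live claim backs nothing. So the walks terminate, and they end in distinct slots. Store the tile of each live claim in its final slot. This defines a placement $S$.

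If a claim on such a walk is on a square $Q$ of level $k$, then the final slot is within $r_k$ of $Q$. This follows by induction backwards along the walk. It is clear if the claim is matched to a slot, or if the next claim is in $Q$. Otherwise the next claim has level below $k$, and the distance is at most $r_k/4+\sqrt2\,r_{k-1}+r_{k-1}\le r_k$. Consequently, for each tile $i$:
\begin{equation}\label{eq:live}
\text{if $c_b(x)$, or a level-$b$ fresh claim of $x$, is live, then } d(x,S_i)\le3r_b .
\end{equation}

\emph{Bounding the delay.} Fix a tile $i$ and put $D_j=\min\{d(j,S_i),T\}$. Note that $|D_j-D_{j'}|\le d(j,j')$. Define
\[
\varphi_b(j)=\min\{D_j,30r_{b+1}\}\cdot\mathbf 1_{D_j>r_b}.
\]
The two highest nonzero terms are at most $D_j$ each, and the others sum to at most $D_j$. So $\sum_b\varphi_b(j)\le3D_j$.

Let $j$ be a client with $D_j>0$. Since $B^2\le D_j\le T$, there is a level $b\in[0,L)$ with $30r_b<D_j\le30r_{b+1}$. We use the first of the following cases that applies.

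\emph{Case 1: some delegate $x$ is released at a level $a>b$ and $d(j,x)\le4r_a$.} Then $D_j\le30r_a$, and $j$ is counted in $\mu_a(x)$. The fees cover all such clients.

\emph{Case 2: $j$ is not represented at level $b$.} By Lemma~\ref{lem:delegates}(b), its cell $G$ of level $b$ has $w(G)\le w(\widehat G)/\kappa$. Every client $j'\in G^*$ has $D_{j'}\ge D_j-13r_b>D_j/2$, so $D_j\le2\varphi_b(j')$. By \eqref{eq:block}, the clients of this case and level cost at most $2\varepsilon\sum_{j'}w(j')\varphi_b(j')$.

\emph{Case 3: $j$ is represented by $x\in V_b$.} Then $x$ is released at level $b$. Otherwise $c_b(x)$ would be live, because Case 1 fails, and \eqref{eq:live} would give $D_j\le7r_b$.
\begin{itemize}
\item[-] If $x$ has no target, then $D_j\le\min\{T,\lambda(x)\}$.
\item[-] Suppose the target is a site $o$. Take its fresh claim if $o\in F$, and $c_b(o)$ otherwise. If this claim backed a refund, some delegate within $r_{b+1}/4$ of $o$ would be released above level $b$, and Case 1 would hold. So the claim is live, and $d(j,S_i)\le d(x,o)+7r_b$. Again $D_j\le\min\{T,\lambda(x)\}$.
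\item[-] Suppose the target is a cell $G$. If $D_j\le\lambda(x)$, the same bound holds. Otherwise, every client $j'\in G$ has $d(j,j')\le\lambda(x)-24r_b$. So the excess $D_j-\lambda(x)$ is at most $\varphi_b(j')$.
\end{itemize}
Thus the distance terms cover Case 3, apart from the excesses. By the weight limit on cell targets, the excesses at level $b$ total at most $\varepsilon\sum_{j'}w(j')\varphi_b(j')$.

Summing over levels and tiles gives $\cost(S)\le p+9\varepsilon\cost(S)$. \qed
\end{proof}

\subsection{Model Analysis}\label{sec:admissible}
A square may own order $\log n$ gates, so we cannot try all values of $y$ on them. Even rounding each value to a power of two would leave $n^{\Theta(\log\log n)}$ choices. We therefore restrict the tunnel vectors.

A gate of depth $3$ is a \emph{root}. Any other gate $(Q,Q')$ has a \emph{parent gate}, formed by the parents of $Q$ and $Q'$. The \emph{height} $h(g)$ of a gate is $H$ minus its depth. A square has at most $8B^2$ ordered pairs of touching children. Each such pair contains at most $3B^{s-1}$ touching pairs $s-1$ levels further down. So a square owns at most $24B^{s+1}$ gates of depth $s$. Likewise, a gate has at most $3B$ children. These counts are where the plane is essential.

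Call an integer \emph{round} if it equals $u2^v$ for integers $0\le u<4B^2$ and $v\ge0$. A vector $y$ on the gates owned by a square is \emph{admissible} if it can be produced top-down as follows.
\begin{itemize}
\item[-] Each root $g$ is \emph{open}. Choose integers $0\le y(g)\le N$ and $0\le e(g)\le\lceil\log_2(N+1)\rceil$.
\item[-] A child $g$ of an open gate $g'$ may be \emph{closed}. Then $y=0$ on $g$ and on all its descendants.
\item[-] Otherwise $g$ is open. Choose an integer $e(g)$ with $0\le e(g')-e(g)\le B^{h(g)+1}$. Let $y(g)$ be zero or a round number in $[\,2^{e(g)}/(6B^{4h(g)}),\ 2^{e(g)}\,]$.
\end{itemize}
A plan is admissible if the tunnel vector of every square is admissible.

\begin{lemma}\label{lem:count}
The admissible vectors of a square can be listed in time $n^{O(B^6)}$.
\end{lemma}
\begin{proof}
The roots allow $n^{O(B^4)}$ choices. For another gate, of height $h$, the interval above meets at most $4\beta h+4$ ranges $[2^a,2^{a+1})$, and each range holds at most $4B^2$ round numbers. Such a gate therefore allows at most $B^{6(h+1)}$ choices in all. The binary logarithm of the product of these bounds is at most
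\[
\sum_{h\ge0}24B^{H-h+1}\cdot6(h+1)\beta=O(\beta B^{H+1})=O(B^6\log n),
\]
because $B^H\le B^4\log_2n$. \qed
\end{proof}

The algorithm computes a cheapest feasible admissible plan and applies Theorem~\ref{thm:sound}. If there is no such plan, it returns the empty placement.

\section{Performance Analysis}\label{sec:analysis}
\subsection{Run Time}
\begin{theorem}\label{thm:dp}
A cheapest feasible admissible plan, if one exists, can be found in time $n^{O(B^7)}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
Only the at most $M(\Lambda+1)$ squares that contain sites matter, and $\Lambda$ is polynomial in $|I|$. The \emph{label} of a square $Z$ consists of its tunnel vector and a \emph{net vector}. For each square two or three levels below $Z$, the net vector gives the claims minus the refunds put on it by the local decisions in $Z$, summed over all tiles. It has at most $2B^6$ entries, each of absolute value $O(NB^6)$. By Lemma~\ref{lem:count}, there are $n^{O(B^7)}$ labels.

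For $Z$ of level $b+3$ we have $|V_b\cap Z|=O(B^6)$, so each tile has $n^{O(B^7)}$ possible local decisions in $Z$. Add the tiles one at a time, keeping the cheapest way to reach each net vector, as in~\cite{angel}. This gives the least price of every label. The constraints \eqref{eq:feasible} depend only on the labels.

For a square $Q$, let $\mathcal A(Q)$ consist of its three nearest proper ancestors and of its lowest common ancestors with the eight touching squares of the same level, as far as these exist. Then $|\mathcal A(Q)|\le11$, and $\mathcal A(Q_1)\subseteq\mathcal A(Q)\cup\{Q\}$ for each child $Q_1$.

If the label of a proper ancestor $Z$ puts a claim or refund in $Q$, then $Z\in\mathcal A(Q)$. This is clear for the net vector. For a tunnel, one square of its gate lies in $Q$ and the other lies in a square touching $Q$, so $Z$ is one of the listed common ancestors.

We fill a table indexed by a square $Q$, labels for $\mathcal A(Q)$, and an integer $\nu$. An entry is the least price of labels for the subtree of $Q$ under two conditions. First, \eqref{eq:feasible} holds throughout the subtree. Second, these labels and the base claims in $Q$ contribute $\nu$ to the left side of \eqref{eq:feasible} for $Q$. To compute an entry, try each label of $Q$, combine the children one at a time over their values of $\nu$, and test \eqref{eq:feasible} at $Q$. An admissible plan has at most $(nB)^{O(1)}\Lambda$ claims and refunds, which bounds $|\nu|$. The time bound follows. \qed
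\end{proof}

\subsection{Comparison with the Optimum}
\begin{theorem}\label{thm:complete}
With probability at least $2/3$, there is a feasible admissible plan of price at most $(1+O(\varepsilon))\OPT$.
\end{theorem}

We build this plan from a fixed optimal placement $S^*$. For the tile under discussion, let $t(x)$ be the distance from $x$ to its nearest replica $o(x)$ in $S^*$, with ties broken in a fixed way. If the tile has no replica, then $t(x)=\infty$. A delegate $x\in V_b$ is \emph{near} at level $b$ if $t(x)\le r_b/4$, \emph{far} if $t(x)>r_{b+1}/4$, and \emph{middle} otherwise.

Let $\mathcal E$ be the event that $Q_k(x)=Q_k(y)$ for all sites $x,y$ and all $k\le\Lambda$ with $r_k\ge20M^2d(x,y)$. Applying \eqref{eq:cut} to the lowest such level of each pair gives $\Pr[\mathcal E]\ge19/20$. On $\mathcal E$, all sites lie in one square of level $\Lambda$. Step 1 below does not depend on the shift $(s_1,s_2)$. Steps 2 and 3 assume $\mathcal E$.

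\textbf{Step 1: Marks and Links.} For a cell $G$ of level $b<L$, let $U(G)$ be the total weight $W_b$ of the middle delegates $x\in V_b$ with $o(x)\in G$. Call $G$ \emph{busy} if $U(G)>w(\widehat G)/\kappa$, and in that case choose a replica $o_G\in G$. We \emph{mark} at level $b$:
\begin{enumerate}
\item[(i)] the replica $o(x)$, for each $x\in V_{b+1}$ that is middle at level $b$;
\item[(ii)] the replica $o_G$ of each busy cell $G$, unless $o_G=o(x)$ for some near $x\in V_b$.
\end{enumerate}
Let $m(o)$ be the highest level at which $o$ is marked, or $-1$ if there is none. Release $x\in V_b$ at level $b$ if it is not near, or if it is near and $m(o(x))\ge b$. These are the \emph{basic} releases. A delegate without a basic release at some level has none at higher levels.

Suppose $x\in V_{b+1}$ has a basic release at level $b$ but not at level $b+1$. We then call $(x,o)$, with $o=o(x)$, a \emph{link} of level $b$. We claim that
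\begin{equation}\label{eq:link}
r_b/4<t(x)\le r_{b+1}/4\qquad\text{and}\qquad m(o)=b .
\end{equation}
Indeed, $t(x)\le r_{b+1}/4$ and $m(o)\le b$, because $x$ is not released at level $b+1$. If $x$ were near at level $b$, then $o$ would be marked at level $b$. Rule (ii) excludes this, and rule (i) would need a second member of $V_{b+1}$ within $r_{b+1}/2$ of $x$. So $x$ is middle, and rule (i) marks $o$. This proves \eqref{eq:link}. By the same separation argument, each replica is in at most one link.

\textbf{Step 2: Tunnels.} A link $(x,o)$ of level $b$ is \emph{cut} if $Q_{b+3}(x)\ne Q_{b+3}(o)$. It \emph{passes} a gate $(Q,Q')$ of level $k$ if $k\ge b+1$, $x\in Q$ and $o\in Q'$. Let $\ell$ be the level of the smallest square containing $x$ and $o$. By \eqref{eq:link}, the link passes one gate at each level from $\max\{b+1,\ell-H\}$ to $\ell-3$, and no others. So it passes a gate if and only if it is cut, and it then passes a root.

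Let $I(g)$ be the set of tiles having a link that passes $g$, and put
\[
e(g)=\lceil\log_2(1+|I(g)|)\rceil .
\]
If $g'$ is the parent of $g$, then $I(g)\subseteq I(g')$. Call $g$ \emph{steep} if $e(g')-e(g)>B^{h(g)+1}$. A gate is open if neither it nor any of its ancestors is steep. On all other gates put $y=0$.

Each cut link \emph{enters} at the lowest open gate that it passes, and waits there. Process the open gates bottom-up. Let $z=z(g)$ be the number of tiles with a link waiting at $g$. If $g$ is a root or $z<4B^2$, put $y(g)=z$. Otherwise let $q$ be the power of two with $z/(4B^2)<q\le z/(2B^2)$, and put $y(g)=q(\lfloor z/q\rfloor-1)$. In this case
\begin{equation}\label{eq:forward}
z/(4B^2)<z-y(g)<z/B^2 .
\end{equation}
Choose $z-y(g)$ of the $z$ tiles uniformly at random, and forward their waiting links to the parent gate. The waiting links of the other tiles \emph{exit} at $g$. Each of these $y(g)$ tiles receives one tunnel.

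\begin{lemma}\label{lem:adm}
These tunnel vectors are admissible.
\end{lemma}
\begin{proof}
We show by induction that each open gate $g$ of height $h$ satisfies
\[
1+|I(g)|\le B^{4h}(1+z(g)).
\]
If $g$ has no open child, then $z(g)=|I(g)|$. Otherwise, each tile of $I(g)$ has a link entering at $g$, or belongs to $I(g_1)$ for an open child $g_1$. For such a child, $1+z(g_1)\le4B^2(1+z(g))$, either because $z(g_1)<4B^2$ or by \eqref{eq:forward}. Hence
\[
1+|I(g)|\le(1+z(g))\big(1+3B\cdot4B^2\cdot B^{4h-4}\big)\le B^{4h}(1+z(g)).
\]

At an open gate other than a root, $y(g)$ is round and $y(g)\le|I(g)|\le2^{e(g)}$. If $y(g)>0$, then $1+z(g)\le3y(g)$, and so $2^{e(g)}\le2(1+|I(g)|)\le6B^{4h}y(g)$. The remaining conditions hold by construction. \qed
\end{proof}

\textbf{Step 3: Local Decisions.} Each replica $o$ with $m(o)\ge0$ becomes a fresh site at level $m(o)$, unless it belongs to a cut link. A square of level $b+3$ receives at most $(2B^2+2)^2$ fresh sites from rule (i) and at most $(B^3+1)^2$ from rule (ii). This is at most $2B^6$ in total.

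If $(x,o)$ is an uncut link of level $b$, the successor of $x$ at level $b$ is the claim of $o$. If it is cut and exits at level $k$, we also release $x$, without a target, at each level $a\in[b+1,k]$ with $x\in V_a$. These are the \emph{extra} releases. Whenever a released delegate still needs a successor, it is lifted.

It remains to choose targets for the basic releases. Call $x\in V_b$ \emph{interior} if $\disk(x,r_{b+1})\subseteq Q_{b+2}(x)$. This fails with probability at most $6/B$ over the shift. Far delegates and non-interior delegates get no target. For any other released $x$, let $G$ be the cell of level $b$ containing $o(x)$.

If $x$ is middle and $G$ is not busy, the target is $G^*$. The weight limit holds by \eqref{eq:block}. In the remaining cases $x$ has a \emph{reference replica} $o$, namely $o_G$ if $x$ is middle and $o(x)$ if $x$ is near.
\begin{itemize}
\item[-] If $m(o)>b$, then $x$ gets no target.
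\item[-] If $m(o)=b$, the target is $o$. It is fresh, because a link containing $o$ lies in $\disk(x,r_{b+1})$ and is not cut.
\item[-] If $m(o)<b$, then $x$ is middle, and by rule (ii) $o=o(x')$ for a near $x'\in V_b$. The target is $x'$. It has no basic release at level $b$. It has no extra release at level $b$ either, because $x'$ and $o$ lie in $Q_{b+2}(x)$, so their link passes no gate of level $b$ or higher.
\end{itemize}
Each target is at distance at most $t(x)+13r_b$ from $x$ and lies in $\disk(x,r_{b+1})$. So all local decisions are valid.

\begin{lemma}\label{lem:feas}
The plan is feasible.
\end{lemma}
\begin{proof}
It suffices to match each claim to its own slot or refund in its square.

If $x\in V_0$ is released at level $0$, its base claim takes that refund. Otherwise $t(x)\le r_0/4$ and $m(o(x))=-1$. Then $x$ is itself an unmarked replica, and the claim takes its slot in $S^*$. A fresh claim takes the slot of its replica. The tunnel of a tile at a gate takes the slot of $o$ for one link $(x,o)$ of that tile exiting there. These three kinds of replicas are distinct.

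Finally, let $x$ be lifted at level $k$. If $x$ is released at level $k+1$, its new claim takes that refund. Otherwise the link of $x$ exits at a gate $(Q_k(x),Q')$, and the claim takes the refund of its tile's tunnel there, which is on $Q_{k+1}(x)$. No other claim takes this refund, since $Q_k(x)$ contains at most one member of $V_{k+1}$. \qed
\end{proof}

\begin{lemma}\label{lem:basic}
On $\mathcal E$, the basic releases have price at most $\OPT+\Delta_1$, where $\Delta_1\ge0$ and $\E\,\Delta_1=O(\varepsilon)\OPT$.
\end{lemma}
\begin{proof}
Fix a tile, and let $C^*$ be its cost in $S^*$. Put
\[
\Gamma=\sum_{b<L}r_b\,w(\{j:t(j)>r_b/8\}).
\]
A client $j$ contributes only at levels with $r_b<8\min\{t(j),T\}$. Each power of two is one of the $r_b$ with probability $1/\beta$. Hence $\E\,\Gamma\le16C^*/\beta$.

Now fix $\theta$. Let $\Phi$ be the sum of $r_b\mu_b(x)$ over all basic releases $(x,b)$, and let $\Phi_0$ be the part in which $x$ is not near. Let $\Psi$ be the sum of $r_b\,w(\disk(o,5r_b))$ over all marks $(o,b)$. Lemma~\ref{lem:delegates}(a) gives $\E\,\Phi_0\le\kappa\Gamma$.

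A mark by rule (i) has $w(\disk(o,5r_b))\le\mu_{b+1}(x)$, where $x\in V_{b+1}$ and $t(x)>r_b/4$. By Lemma~\ref{lem:delegates}(a), these marks contribute at most $\kappa\Gamma$ to $\E\,\Psi$. A mark by rule (ii) has $w(\disk(o,5r_b))\le w(\widehat G)<\kappa U(G)$, so these marks contribute at most $\kappa\Phi_0$ to $\Psi$.

For each replica $o$ and level $b\le m(o)$, at most one near $x\in V_b$ has $o(x)=o$. It satisfies $\mu_b(x)\le w(\disk(o,5r_{m(o)}))$. Summing over $b$ gives $\Phi\le\Phi_0+2\Psi$. Altogether $\E[\Phi+\Psi]=O(\kappa^2)\Gamma$.

The fees total $30\Phi$. The distance terms fall into four groups.
\begin{itemize}
\item[-] \emph{Non-interior delegates.} Averaged over the shift, each contributes at most $(6/B)\cdot30r_{b+1}W_b(x)$. The sum is $O(\Phi)$.
\item[-] \emph{Far delegates with $b<L-1$.} Their clients have $t(j)>r_{b+1}/8$. The sum is at most $30\Gamma$.
\item[-] \emph{Delegates whose reference replica $o$ has $m(o)>b$.} Their clients lie in $\disk(o,r_{m(o)})$. Summing $30r_{b+1}$ over $b<m(o)$ gives a total of at most $60\Psi$.
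\item[-] \emph{Delegates with a target, and far delegates with $b=L-1$.} For each client $j$ that $x$ represents, $\min\{T,\lambda(x)\}\le\min\{T,t(j)\}+48r_b$. The additive terms, and all terms with $t(j)\le r_b$, sum to $O(\Phi)$. A term with $t(j)>r_b$ has $t(j)\le r_{b+1}$ or $b=L-1$, so it occurs for at most one level per client. The sum is at most $C^*+O(\Phi)$.
\end{itemize}
The terms other than $C^*$ are nonnegative, and their expectation is $O(\kappa^2/\beta)C^*=O(\varepsilon)C^*$. Sum over the tiles. \qed
\end{proof}

\begin{lemma}\label{lem:extra}
Let $\Delta_2$ be the price of the extra releases on $\mathcal E$, and zero otherwise. Then $\E\,\Delta_2=O(\varepsilon)\OPT$.
\end{lemma}
\begin{proof}
Fix $\theta$, a tile $i$, and the elections of all other tiles. This fixes the links of those tiles. Fix a client $x$ of tile $i$ with $0<t(x)<\infty$, and write $t=t(x)$ and $o=o(x)$. If $(x,o)$ is a link, then by \eqref{eq:link} its level $b$ is determined by $t$. Also $t<T$ in that case, because $b+1<L$.

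Condition for now on elections of tile $i$ for which $(x,o)$ is a link. Let $p_k$ be the probability, over the shift, that $\mathcal E$ holds and the link enters at level $k$. We find numbers $q_k\ge0$, \emph{not depending on the elections of tile $i$}, with
\begin{equation}\label{eq:q}
p_k\le\frac{t}{r_k}\,q_k\qquad\text{and}\qquad\sum_kq_k=O(B^{-2}).
\end{equation}
There are three ways to enter at level $k$.

\emph{First, $k=b+1$.} The link is cut, which by \eqref{eq:cut} has probability at most $2t/r_{b+3}$. This adds $2B^{-2}$ to $q_{b+1}$.

\emph{Second, $k=\ell-H$.} Then $x$ and $o$ are separated at level $k+H-1$, which adds $2B^{1-H}$ to $q_k$. On $\mathcal E$, only the $O(\log n)$ levels with $4t\le r_k<20M^2t$ can occur. By the choice of $H$, the total is $O(B^{-2})$.

\emph{Third, the link passes a steep gate at level $k-1$.} For a level $a$, let $u_a$ count the other tiles that have a link of level below $a$ from $Q_a(x)$ to $Q_a(o)$. Put $e_a=\lceil\log_2(2+u_a)\rceil$ and $J_a=e_a-e_{a-1}$. These are functions of the shift alone. For every shift, $u_a$ is nondecreasing in $a$, so $J_a\ge0$ and $\sum_aJ_a=O(\log n)$. If our link passes a gate $g$ of level $a$, then $e(g)=e_a$. The steep gate has height $H-(\ell-k+1)$, and therefore $J_k>B^{H-\ell+k}$. Equivalently,
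\[
r_{\ell-1}>r_kB^{H-1}/J_k .
\]

Some grid line of level $\ell-1\ge k$ separates $x$ from $o$. Fix one of the at most $2t$ candidates, say the vertical line with abscissa $\xi$. Horizontal lines are symmetric. Let $J_k^\xi$ be the value of $J_k$ for the shift $(\xi,s_2)$. If the line belongs to the grid of level $k$, then $J_k=J_k^\xi$. Given $s_2$, the line belongs to a grid of side greater than $r_kB^{H-1}/J_k^\xi$ with probability at most $J_k^\xi B^{1-H}/r_k$. (If $J_k^\xi=0$, this case cannot occur.) So this line adds $B^{1-H}\,\E[J_k^\xi]/t$ to $q_k$. Summing over $k$ and over the lines gives $O(B^{1-H}\log n)=O(B^{-2})$. This proves \eqref{eq:q}.

By \eqref{eq:forward}, a waiting link is forwarded with probability at most $B^{-2}$, whatever happened before. After entering at level $k$, it thus exits at level $a$ or higher with probability at most $B^{-2\max\{a-k,0\}}$. An extra release at level $a$ costs at most $60r_{a+1}\mu_a(x)$. Hence the expected price of the extra releases of $x$ is at most
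\[
60\sum_{a,k}r_{a+1}\,\mu_a(x)\mathbf 1_{x\in V_a}\,\frac{t\,q_k}{r_k}\,B^{-2\max\{a-k,0\}}
=60\,t\sum_{a,k}\mu_a(x)\mathbf 1_{x\in V_a}\,q_k\,B^{1-|a-k|}.
\]
This bound also holds for elections in which $(x,o)$ is not a link, since the price is then zero. We now average over the elections of tile $i$. By Lemma~\ref{lem:delegates}(a) and \eqref{eq:q}, the result is $O(\kappa/B)\,w(x)\,t$. Summing over the tiles and over the clients with $t<T$ gives $O(\varepsilon)\OPT$. \qed
\end{proof}

\begin{proof}[of Theorems~\ref{thm:complete} and~\ref{thm:main}]
By Lemmas~\ref{lem:basic} and~\ref{lem:extra} and Markov's inequality, $\Delta_1+\Delta_2=O(\varepsilon)\OPT$ with probability at least $3/4$. So with probability at least $3/4-1/20>2/3$, this bound and $\mathcal E$ both hold. The plan is then admissible and feasible by Lemmas~\ref{lem:adm} and~\ref{lem:feas}. This proves Theorem~\ref{thm:complete}.

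Theorem~\ref{thm:dp} finds a plan that is at least as cheap, and Theorem~\ref{thm:sound} turns it into a placement of cost $(1+O(\varepsilon))\OPT$. Since $B=2^{O(\varepsilon^{-3})}$, rescaling $\varepsilon$ gives Theorem~\ref{thm:main}. \qed
\end{proof}

\subsection{Adding a Fixed Remote Delay}
We use the following result of Petrank~\cite{petrank} on three-dimensional matching. The input consists of three disjoint sets of $q$ elements each and $m$ triples with one element from each set. Every element lies in at least one and at most a constant number of triples. For some constant $\gamma>0$, it is NP-hard to distinguish inputs with $q$ disjoint triples from inputs with at most $(1-\gamma)q$ disjoint triples.

\begin{proof}[of Theorem~\ref{thm:hard}]
Create one site per element, and put the three sets at positions $-1$, $0$ and $1$ of a line. We treat the sites of one set as being at Euclidean distance zero. Spreading them over an interval of length $1/(100m)$ changes every cost by less than $1$. Each outer site has one slot. A central site has one slot fewer than the number of its triples. There are thus $m+q$ slots. Each triple is a tile with demand $1$ at its three sites, and $T=4$.

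Split the cost of a placement into a \emph{surcharge} of $1$ for each request not served at its own site, and the remaining \emph{distance part}. Call a slot \emph{wasted} unless it holds a tile requested at its site. If $s$ slots are wasted, the surcharge is $3m-(m+q-s)=2m-q+s$.

Give each outer replica the value $3/2$ and each central replica the value $2$. The total value is at most $2m+q$. For one tile, the distance part plus the value of its replicas is as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Replica positions & $\{0\}$ & $\{-1,1\}$ & one outer & one outer and $0$ & all three & none\\ \hline
Sum & $4$ & $4$ & $9/2$ & $9/2$ & $5$ & $9$\\ \hline
\end{tabular}
\end{center}
A repeated position adds at least $3/2$. Call a tile \emph{irregular} if its sum exceeds $4$, and let $v$ be the number of irregular tiles. The distance part is then at least $4m+v/2-(2m+q)$, so
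\[
\cost(S)\ge4m-2q+v/2+s .
\]

Given $q$ disjoint triples, store each of them at its two outer sites, and every other triple at its central site. This placement costs $4m-2q$.

Conversely, in any placement, consider the tiles stored exactly at their own two outer sites. If $s_{\mathrm{out}}$ outer slots are wasted, there are at least $q-v-s_{\mathrm{out}}$ such tiles. They share no outer element. A central element with $u$ wasted slots lies in at most $1+u$ of them. So there are at least $q-v-s$ disjoint triples. If at most $(1-\gamma)q$ triples are disjoint, every placement therefore costs at least $4m-2q+\gamma q/2$. Since $m=O(q)$, this is a constant-factor gap. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For equal-size tiles and Euclidean delays in the plane, cooperative caching can be approximated to any fixed accuracy in randomized polynomial time without extra storage. The placement of each tile breaks into decisions that share only slot counts, and the counts that cross a dividing line have a short description. The result does not contain the uniform-delay model of~\cite{xia}. By Theorem~\ref{thm:hard}, a model that adds the two kinds of delay is APX-hard.

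The exponent of the running time is far too large for practical use, and we report no experiments. We leave open whether the scheme can be derandomized, whether the exponent can be made independent of $\varepsilon$, and whether polynomial time is possible in three or more dimensions, where Lemma~\ref{lem:count} no longer applies.

\appendix
\section{Appendix -- Summary of the Algorithm}
\begin{enumerate}
\item Scale the input, and draw $\theta$.
\item For each tile, elect the leaders and compute $V_b$ and $W_b$ for all $b<L$ (Sect.~\ref{sec:demand}).
\item Draw the shift, and build the squares that contain sites and their gates (Sect.~\ref{sec:plans}).
\item For each square, list the admissible tunnel vectors (Sect.~\ref{sec:admissible}) and compute the least price of each net vector.
\item Find a cheapest feasible admissible plan (Theorem~\ref{thm:dp}). If none exists, return the empty placement.
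\item Match claims to slots and refunds, follow each live claim to its slot, and store its tile there (Theorem~\ref{thm:sound}).
\end{enumerate}

\end{document}
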